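# M-Estimation from Quantized Data: The Complex Singularities of the Loss Determine the Minimax Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares regression keeps its parametric rate when every entry of the data is reduced to one or two bits. We determine what happens for all other convex losses. The data are bounded, and each entry is quantized separately to $b$ bits using shared randomness. The target minimizes the risk over an $\ell_1$-ball of radius $B$, and the risk grows quadratically around it. Let $r$ be the half-width of the largest horizontal strip to which the loss extends holomorphically. Consider the exponents $s\le1$ for which a mean squared error of $\mathrm{poly}(d)\,n^{-s}$ can be guaranteed for every response range and curvature constant. We show that their supremum depends on the loss only through $r/B$, and we identify it by a variational formula involving a single scalar input. In particular, there is a sharp threshold $\alpha$. If $r>\alpha B$, the rate $d/n$ is attained. If $r<\alpha B$, then for a large enough response range and a small enough curvature constant, the minimax asymptotic variance is exponential in $d$ along a sequence of dimensions. The threshold is of order $2^{-b}$ without feedback and asymptotic to $\frac{\pi}{6}4^{-b}$ with feedback. One bit suffices for every entire loss. Losses that are not real-analytic, such as the absolute and Huber losses, admit no bound $\mathrm{poly}(d)\,n^{-s}$ at any fixed bit depth.

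## 1 Introduction

Sensors and edge devices often store or transmit only a few bits of each measurement. Classical quantization theory describes how well the individual measurements can then be reconstructed. For data analysis, the more pressing question is which statistical methods remain usable.

For methods based on second moments, the answer is encouraging. Dirksen, Maly and Rauhut [8] estimate covariance matrices from dithered signs, and [5, 6] extend the approach to sparse regression and matrix completion. Hill and Slawski [13] transmit one bit for each predictor, one for its square, and one for the response. They obtain the $\ell_2$-error $\widetilde O(\sqrt{d/n})$ for least squares and study the efficiency lost relative to unquantized data. Their construction works because the squared loss is a quadratic polynomial in the data. Robust and quantile regression use losses for which no finite list of moments suffices. This raises three questions: which losses can be minimized at a fixed bit depth, at what rate, and with which quantizer?

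**Contributions.** We answer these questions, at the level of the exponent of $n$, for every non-affine convex loss. We assume bounded data, an $\ell_1$-constraint of radius $B$, and quadratic growth of the risk. Otherwise the distribution is arbitrary. The loss enters through one number, the half-width $r$ of its strip of holomorphy. The quantization constraint enters through one increasing function $\alpha(s)$, $0<s\le1$, which does not depend on the loss.

- If $r>\alpha(s)B$, the mean squared error (MSE) can be made $O(d^2n^{-s})$, and $O(d/n)$ when $s=1$ (Theorem 1).
- If $r<\alpha(s)B$, there are a response range and a curvature constant for which no entrywise protocol achieves $e^{o(d)}n^{-s}$ for all $n$ and $d$. The obstruction already appears with $d\asymp\log n$ predictors (Theorem 2).

We evaluate $\alpha$ within a factor $2.6$ without feedback and within a factor $2^b/(2^b-1)$ with feedback. For large $B/r$, the parametric rate therefore requires $\log_2(B/r)+O(1)$ bits per entry, and feedback halves this number.

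*Related Work.* The closest earlier work is the ZipML framework [23]. It treats non-quadratic losses by polynomial approximation and repeated stochastic rounding, so its bit depth grows with the desired accuracy. In [4], losses given by a power series are handled by querying a random, unbounded number of noisy copies of each sample. Entire functions are known to govern the existence of corrected scores under Gaussian measurement error [21]. There the channel is given, whereas we optimize over it. The paper [7] proves hardness of convex risk minimization for non-interactive protocols with a bit budget per sample. Our budget is per entry, and our lower bound also covers feedback. Other recent work treats covariance estimation with separately encoded features [19] and stochastic rounding under squared loss [22]. For one-bit mean estimation, order-optimal rates can be attained without feedback [15, 16].

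Several of our tools are borrowed. Subtractive dither and modulo quantizers are described in [11] and [3], and worst-case unbiased one-bit coding of a real number is studied in [1, 14]. The duality between estimators and two-point lower bounds goes back to [9, 18]. Complex analysis yields rate exponents for population recovery in [17]. We also use complex interpolation [2] and a Gaussian-window transform of the kind used in analytic microlocal analysis [20].

**Notation.** Constants $C,c>0$ may change from line to line and never depend on $n$ or $d$. We write $\mathrm i$ for the imaginary unit, $\widehat\Lambda(t)=\int e^{-\mathrm itu}\Lambda(du)$ for the Fourier transform, and $\|\Lambda\|$ for the total variation norm.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $n,\ d$ | sample size, dimension | $b,\ K=2^b$ | bits and levels per entry |
| $\ell,\ \psi$ | loss, its right derivative | $r$ | half-width of the strip |
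| $\mathbb B_1(B)$ | $\ell_1$-ball of radius $B$ | $L,\ \mu$ | response range, curvature |

## 2 Preliminaries

**Setup.** Let $\ell:\mathbb R\to\mathbb R$ be convex and not affine, and fix $B>0$. The pairs $(X_i,Y_i)$, $1\le i\le n$, are i.i.d. from a law $P$ on $[-1,1]^d\times[-L,L]$. The risk is $R(\beta)=\mathbf E\,\ell(Y-X^\top\beta)$. Let $\mathcal P_d(L,\mu)$ consist of the laws for which some $\beta_*\in\mathbb B_1(B)$ satisfies
$$R(\beta)-R(\beta_*)\ge\mu\|\beta-\beta_*\|_2^2\qquad\text{for all }\beta\in\mathbb B_1(B).\tag{1}$$
For $\ell(u)=u^2$, this holds with $\mu=\lambda_{\min}(\mathbf E[XX^\top])$. We define
$$r=\sup\{\rho>0:\ \ell\text{ extends holomorphically to }|\operatorname{Im}\zeta|<\rho\}\in[0,\infty].$$
Here and below, $\sup\emptyset=0$.

### 2.1 Quantization

The samples are processed one at a time, each in the order $Y_i,X_{i1},\dots,X_{id}$. A *protocol* replaces every entry by its image under a measurable map into $\{1,\dots,K\}$. There is a random seed, independent of the data and known to the estimator.

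- *Without feedback*, each map may depend on the position of the entry and on the seed.
- *With feedback*, it may also depend on all earlier symbols.

Bits cannot be transferred between entries. The scalar quantization scheme of [13] is a protocol without feedback with $b=2$. In either setting, the minimax MSE is
$$M(n,d)=\inf_{\text{protocol},\,\widehat\beta}\ \sup_{P\in\mathcal P_d(L,\mu)}\mathbf E\|\widehat\beta-\beta_*\|_2^2 .$$
We call $s\in(0,1]$ *attainable* if for all $L,\mu>0$ there is $C$ with $M(n,d)\le Cd^Cn^{-s}$ for all $n,d$.

The *dithered bit* of $x\in[-1,1]$ is $\operatorname{sign}(x-\tau)$, where $\tau$ is uniform on $[-1,1]$. If $\tau$ is part of the seed, this one bit estimates every $C^1$ function $h$ without bias:
$$\mathsf U[h]:=\tfrac12\{h(1)+h(-1)\}+\operatorname{sign}(x-\tau)\,h'(\tau),\qquad \mathbf E\,\mathsf U[h]=h(x).\tag{2}$$
The identity follows by integrating over $\tau$. Identities of this kind are familiar from current status data [12].

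### 2.2 Approach

If $r>0$, then $\psi$ is a superposition of exponentials in which frequency $t$ has weight roughly $e^{-r|t|}$. The function $e^{\mathrm itx^\top\beta}$ is a product over the entries, so it can be estimated by a product of scalar estimators. Suppose that $e^{\mathrm i\theta x}$ can be estimated with root mean square at most $e^{\alpha|\theta|}$. The product then has root mean square at most $e^{\alpha B|t|}$, and the superposition converges when $r>\alpha B$. We now define the best $\alpha$, together with a version that trades bias for variance.

Let $\Theta\subset\mathbb R$ and $\mathcal X\subset[-1,1]$ be finite, and let $f\in\mathbb C^{\Theta\times\mathcal X}$. A *scheme for $f$* is a random pair consisting of a quantizer $q:\mathcal X\to\{1,\dots,K\}$ and a decoder $F:\Theta\times\{1,\dots,K\}\to\mathbb C$ such that
$$\mathbf E\,F(\theta,q(x))=f(\theta,x)\qquad\text{for all }\theta,x.$$
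Put
$$\|f\|_Q=\inf_{\text{schemes}}\ \max_{\theta,x}\ \big(\mathbf E|F(\theta,q(x))|^2\big)^{1/2}.$$
This is finite, since $q$ can test equality with a random point of $\mathcal X$. It dominates the entrywise maximum $\|f\|_\infty$. Choosing at random between two rescaled schemes gives the triangle inequality, so $\|\cdot\|_Q$ is a norm.

By an *analytic family* we mean a bounded continuous map $z\mapsto f_z$ on $0\le\operatorname{Re}z\le1$ that is holomorphic in the interior. For $0<s<1$, the complex interpolation norm is
$$\|f\|_{[s]}=\inf_{(f_z):\,f_s=f}\ \sup_{y\in\mathbb R}\ \max\{\|f_{\mathrm iy}\|_\infty,\ \|f_{1+\mathrm iy}\|_Q\}.$$
We also set $\|\cdot\|_{[1]}=\|\cdot\|_Q$. With $E_\alpha(\theta,x)=e^{\mathrm i\theta x-\alpha|\theta|}$, define
$$\alpha(s)=\inf\{\alpha>0:\ \|E_\alpha\|_{[s]}\le1\ \text{ for all finite }\mathcal X\text{ and all admissible }\Theta\}.\tag{3}$$
Without feedback, every finite $\Theta$ is admissible, because one quantizer has to serve all frequencies. With feedback, only singletons are admissible.

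**Proposition 1.** *The function $\alpha(s)/s$ is nondecreasing. Let $g_K=\log\frac{\pi/K}{\sin(\pi/K)}$. For all $s\in(0,1]$,*
$$\frac1{\pi K}\le\frac{\alpha(s)}s\le\frac{0.81}K\quad\text{without feedback},\qquad \frac{g_K}\pi\le\frac{\alpha(s)}s\le\frac K{K-1}\,\frac{g_K}\pi\quad\text{with feedback}.$$

In particular, $\alpha$ is positive and strictly increasing. With feedback, $\alpha(s)\sim\pi s/(6K^2)$ as $K\to\infty$.

## 3 Main results

We first state an upper bound and then a lower bound with the same constant. Both hold with and without feedback, with the corresponding versions of $M$ and $\alpha$. Throughout, $\ell$, $B$ and $b\ge1$ are fixed.

### 3.1 Non-asymptotic analysis

**Theorem 1.** *Let $s\in(0,1]$ and $r>\alpha(s)B$. For all $L,\mu>0$ there is a constant $C$ such that, for all $n$ and $d$,*
$$M(n,d)\le C\,\frac dn\quad\text{if }s=1,\qquad\qquad M(n,d)\le C\,\frac{d^2}{n^s}\quad\text{if }s<1.$$

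The estimator is one pass of projected stochastic gradient descent. We make no claim about the cost of computing quantizers that approach (3). However, the proof can also be run with the explicit quantizers behind Proposition 1, with $\alpha(s)$ replaced by its upper bound. In particular, a single dithered bit per entry yields the rate $d/n$ whenever $r>0.41B$. Once the dither is retained, neither the squares nor any higher powers need to be transmitted.

### 3.2 Lower bound

**Theorem 2.** *Let $s\in(0,1]$ and $r<\alpha(s)B$.*

*(I) There are $L,\mu,c,C>0$ and infinitely many $d$ such that*
$$M(n,d)\ge e^{cd}\,n^{-s}\tag{4}$$
*for some $n\le e^{Cd}$. If $s=1$, then for these $d$ the bound also holds for every $n\ge e^{Cd}$.*

*(II) If $\ell$ is not real-analytic on $\mathbb R$, the same $L$ and $\mu$ can be used for all $s\in(0,1]$.*

The conclusion persists for larger $L$ and smaller $\mu$. Since $M(n,d)\le B^2$, the pairs with $n\le e^{Cd}$ in (4) satisfy $d\asymp\log n$ and $M(n,d)\ge n^{-s+c/C}$.

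*Asymptotic relative efficiency.* With unquantized data, stochastic gradient descent has MSE $O(d/n)$ on $\mathcal P_d(L,\mu)$. The case $s=1$ therefore describes a phase transition in the cost of quantization. For $B<r/\alpha(1)$, the same bound holds up to a constant free of the dimension. For $B>r/\alpha(1)$ and $L,\mu$ as in Theorem 2, we have $\liminf_n nM(n,d)\ge e^{cd}$ for infinitely many $d$.

The proof converts a good protocol into regularity of the loss. The dual of (3) provides a perturbation of one coordinate that is hard to detect after quantization. Its tensor powers are hard to detect for every protocol, so they cannot move $\beta_*$ much if $\beta_*$ can be estimated well. This forces the high-frequency content of $\psi$ to decay, and hence forces $\ell$ to extend to a strip.

### 3.3 The minimax exponent

**Corollary 1.** *The supremum of the attainable exponents is*
$$s_*=\sup\{s\in(0,1]:\ \alpha(s)<r/B\}.$$
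*Without feedback,*
$$\min\Big\{1,\frac{Kr}{0.81B}\Big\}\le s_*\le\min\Big\{1,\frac{\pi Kr}B\Big\}.$$
*With feedback,*
$$\min\Big\{1,\frac{K-1}K\,\frac{\pi r}{g_KB}\Big\}\le s_*\le\min\Big\{1,\frac{\pi r}{g_KB}\Big\}.$$
*Moreover, for any $b$ and in either setting, the following are equivalent: (i) $\ell$ is entire; (ii) the exponent $1$ is attainable for every $B$; (iii) some fixed $s>0$ is attainable for every $B$.*

*Proof.* By Theorems 1 and 2, the attainable set lies between $\{s:\alpha(s)<r/B\}$ and $\{s:\alpha(s)\le r/B\}$. These sets have the same supremum because $\alpha$ is strictly increasing. The bounds follow from Proposition 1. Theorem 1 shows that (i) implies (ii), which implies (iii). Finally, (iii) gives $r\ge\alpha(s)B$ for every $B$, so $r=\infty$. ∎

## 4 Examples

Table 1 lists $r$ for common losses. Here $h>0$ is a scale parameter, and smoothing of the check loss means convolution with a kernel, as in [10].

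| Loss | $r$ |
|---|---|
| squared loss; $e^u-u$; check loss smoothed by a Gaussian kernel | $\infty$ |
| check loss smoothed by a logistic kernel of scale $h$ | $\pi h$ |
| $\log\cosh(u/h)$ | $\pi h/2$ |
| pseudo-Huber loss $\sqrt{h^2+u^2}$ | $h$ |
| absolute, check, Huber and asymmetric squared losses | $0$ |

*Table 1: Strips of holomorphy. The losses in the last row are not real-analytic.*

Losses that are nearly interchangeable on unquantized data can behave very differently here. The pseudo-Huber loss has a positive exponent at every bit depth, whereas the Huber loss has exponent zero at every bit depth.

Table 2 locates the critical ratio $B/r=1/\alpha(1)$ at which the parametric rate is lost.

| $b$ | without feedback | with feedback |
|---|---|---|
| 1 | $[2.46,\ 6.29]$ | $[3.47,\ 6.96]$ |
| 2 | $[4.93,\ 12.6]$ | $[22.4,\ 30.0]$ |
| 4 | $[19.7,\ 50.3]$ | $[457,\ 489]$ |
| 8 | $[316,\ 805]$ | $[124600,\ 125200]$ |

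*Table 2: Intervals containing the critical ratio, computed from Proposition 1.*

## 5 Conclusion

In the setting studied here, least squares survives one-bit quantization at every signal strength because its loss is entire. For a general convex loss, the minimax exponent is a function of $r/B$ that depends only on the bit depth and on the availability of feedback.

Several questions remain open. We do not know $\alpha(s)$ in closed form, nor whether $s$ is attainable when $r=\alpha(s)B$. The lower bound uses a sufficiently large response range. It therefore does not settle the threshold for a prescribed small range or for binary responses. Finally, the results are distribution-free. Under a model in which several losses share a minimizer, the most favorable of them can be used.

# Appendix

## A Proof of Proposition 1

Write $\langle\nu,f\rangle=\sum_{\theta,x}\nu(\theta,x)f(\theta,x)$. We use two facts about complex interpolation of finite-dimensional normed spaces. Both hold with equality of norms.

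- *Duality* [2, Cor. 4.5.2]. The dual of $\|\cdot\|_{[s]}$ is the interpolation norm at $s$ of the duals of $\|\cdot\|_\infty$ and $\|\cdot\|_Q$.
- *Reiteration* [2, Thm. 4.6.1]. For $0<s<s'\le1$, $\|\cdot\|_{[s]}$ is the interpolation norm at $s/s'$ of $\|\cdot\|_\infty$ and $\|\cdot\|_{[s']}$.

The dual of $\|\cdot\|_\infty$ is the entrywise norm $\|\cdot\|_1$. We now identify the other dual.

Call a partition $\mathcal C$ of $\mathcal X^m$ *sequential* if it arises from quantizing $x_1,\dots,x_m$ in turn to $K$ levels, each quantizer depending on the earlier symbols. For $\nu\in\mathbb C^{\Theta^m\times\mathcal X^m}$ and a probability vector $p$ on $\Theta^m\times\mathcal X^m$, put
$$D_{\mathcal C}(\nu,p)=\sum_{\theta\in\Theta^m}\sum_{S\in\mathcal C}\frac{|\nu(\theta,S)|^2}{p(\theta,S)},\qquad \|\nu\|_D=\inf_p\ \max_{\mathcal C\text{ sequential}}D_{\mathcal C}(\nu,p)^{1/2}.$$
Here $\nu(\theta,S)=\sum_{x\in S}\nu(\theta,x)$, with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$. Since $(z,p)\mapsto|z|^2/p$ is jointly convex, $\|\cdot\|_D$ is a seminorm.

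**Lemma 1.** *For $m=1$, $\|\cdot\|_D$ is the dual norm of $\|\cdot\|_Q$. Moreover, $\|\nu^{\otimes m}\|_D\le\|\nu\|_D^m$ for all $\nu\in\mathbb C^{\Theta\times\mathcal X}$ and $m\ge1$.*

*Proof.* Consider a scheme for $f$ with second moments $v(\theta,x)$. For any $p$, the Cauchy–Schwarz inequality gives
$$|\langle\nu,f\rangle|=\Big|\mathbf E\sum_{\theta,k}\nu(\theta,q^{-1}(k))F(\theta,k)\Big|\le\max_{\mathcal C}D_{\mathcal C}(\nu,p)^{1/2}\,\langle p,v\rangle^{1/2}.$$
Hence the dual norm is at most $\|\nu\|_D$.

Conversely, let $\nu$ have dual norm $1$. Every scheme satisfies
$$\min_p\{2\operatorname{Re}\langle\nu,f\rangle-\langle p,v\rangle\}\le2\|v\|_\infty^{1/2}-\|v\|_\infty\le1 .$$
The pairs $(f,v)$ form a convex set, because schemes can be mixed, and $p$ ranges over a simplex. By the minimax theorem, a single $p$ makes the expression in braces at most $1$ for all schemes. For a deterministic $q$, its supremum over $F$ is $D_{\mathcal C}(\nu,p)$, where $\mathcal C$ is the partition induced by $q$. Thus $\|\nu\|_D\le1$.

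For the last claim, use $p^{\otimes m}$. The cells of a sequential partition are product sets, so every summand of $D_{\mathcal C}$ factorizes. Sum over the last frequency and the last symbol, and proceed by backward induction. ∎

*Monotonicity.* Multiplying the rows $f(\theta,\cdot)$ by constants of modulus at most one does not increase any of the norms $\|\cdot\|_{[s]}$. Hence $\|E_\alpha\|_{[s]}\le1$ for every $\alpha>\alpha(s)$.

Let $s<s'$ and $\alpha>\alpha(s')$. The family $f_z=e^{\mathrm i\theta x-\alpha z|\theta|}$ has $\|f_{\mathrm iy}\|_\infty=1$ and $\|f_{1+\mathrm iy}\|_{[s']}\le1$. Reiteration gives $\alpha(s)\le\alpha s/s'$. This proves monotonicity, and it suffices to prove the upper bounds for $s=1$.

*Upper bound without feedback.* Split $[-1,1]$ into $K/2$ intervals of half-length $h=2/K$. Write $x=x_0+h\xi$, where $x_0$ is the center of the interval containing $x$. Send $x_0$ with $b-1$ bits, together with the dithered bit of $\xi$.

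By (2), $e^{\mathrm i\theta x_0}\mathsf U[e^{\mathrm i\theta h\,\cdot}]$ has mean $e^{\mathrm i\theta x}$ and variance at most $\theta^2h^2$. The maximum of $\log(1+u^2)/|u|$ is $0.8047\ldots$, so the second moment is at most $e^{1.62|\theta|/K}$. Thus $\alpha(1)\le0.81/K$.

*Upper bound with feedback.* The case $\theta=0$ is trivial. Otherwise let $\Delta=\min\{2|\theta|/(K-1),\,2\pi/K\}$, draw $V$ uniformly from $[0,1)$, and send $I=\lfloor\theta x/\Delta+V\rfloor$ modulo $K$. The variable $W=\Delta(I-V+\frac12)$ is uniform on $[\theta x-\Delta/2,\ \theta x+\Delta/2]$.

The decoder can compute $e^{\mathrm iW}$. If $\Delta=2\pi/K$, only the residue of $I$ matters. Otherwise, given $V$, the integer $I$ takes at most $K$ consecutive values and is determined by its residue.

Let $g(u)=\log(u/\sin u)$. Then $e^{g(\Delta/2)}e^{\mathrm iW}$ is unbiased for $e^{\mathrm i\theta x}$. Since $g$ is convex with $g(0)=0$,
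$$g(\Delta/2)\le g_K\,\frac{\Delta/2}{\pi/K}\le\frac K{K-1}\,\frac{g_K}\pi\,|\theta|.$$

*Lower bounds.* Let $\mathcal X=\{-1+(2j-1)/N:1\le j\le N\}$ with $N$ large and even. For $\alpha_0>0$ and a probability vector $\lambda$ on $\Theta$ that is not concentrated at $0$, put
$$\nu_z(\theta,x)=N^{-1}\lambda(\theta)\,e^{-\mathrm i\theta x+\alpha_0z|\theta|},\qquad p(\theta,x)=N^{-1}\lambda(\theta).\tag{5}$$
Then $\|\nu_{\mathrm iy}\|_1=1$. If also $\|\nu_{1+\mathrm iy}\|_D\le1$ for all $y$, then Lemma 1 and duality give
$$\|E_\alpha\|_{[s]}\ge\langle\nu_s,E_\alpha\rangle=\sum_\theta\lambda(\theta)e^{(\alpha_0s-\alpha)|\theta|}.$$
This exceeds $1$ for $\alpha<\alpha_0s$, so $\alpha(s)\ge\alpha_0s$. It remains to verify the bound on $\|\nu_{1+\mathrm iy}\|_D$.

Without feedback, take $\Theta=\{\pi k/N:-N^2/2<k\le N^2/2\}$ and $\lambda(\theta)=e^{-2\alpha_0|\theta|}/Z$. The normalizing constant satisfies $Z\sim N/(\pi\alpha_0)$. Orthogonality gives $\sum_\theta|\sum_{x\in S}e^{-\mathrm i\theta x}|^2=N^2|S|$. Therefore
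$$D_{\mathcal C}(\nu_{1+\mathrm iy},p)\le KN/Z\longrightarrow\pi K\alpha_0 ,$$
and every $\alpha_0<1/(\pi K)$ is allowed.

With feedback, take $\Theta=\{\pi\}$. The numbers $e^{-\mathrm i\pi x}$ are equally spaced on the unit circle, so a sum of $k$ of them has modulus at most $\sin(\pi k/N)/\sin(\pi/N)$. Let $\varphi(u)=\sin^2(\pi u)/(\pi^2u)$ with $\varphi(0)=0$. If the cells contain fractions $u_1,\dots,u_K$ of the points, then
$$D_{\mathcal C}(\nu_{1+\mathrm iy},p)\le e^{2\pi\alpha_0}\Big(\frac{\pi/N}{\sin(\pi/N)}\Big)^2\sum_k\varphi(u_k).$$
We claim that $\sum_k\varphi(u_k)\le K\varphi(1/K)=e^{-2g_K}$. Every $\alpha_0<g_K/\pi$ is then allowed.

For $K=2$, the claim follows from $\sin(\pi u)\le4u(1-u)$. For $K\ge4$, note that $\frac{x^3}2(\sin^2x/x)''$ vanishes at $0$ and has derivative $-2x^2\sin2x$. Hence $\varphi$ is concave on $[0,\frac12]$. It is also increasing on $[0,\frac14]$ and decreasing on $[\frac12,1]$. Replace $u_k$ by $\min\{u_k,\frac12\}$ and apply Jensen's inequality. ∎

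## B Proof of Theorem 1

Choose $\alpha>\alpha(s)$ and $\rho$ with $\alpha B<\rho<r$. Put
$$\delta=\frac{\rho-\alpha B}2,\qquad \varepsilon=\min\Big\{\frac12,\frac\delta{4(1+\alpha)B}\Big\}\ \text{ if }s=1,\qquad\varepsilon=\frac1{2d}\ \text{ if }s<1.$$
Given $\beta\in\mathbb B_1(B)$, we construct from one quantized sample $(x,y)$ a vector $H\in\mathbb R^d$ such that
$$|\mathbf EH_j-x_j\psi(y-x^\top\beta)|\le Cn^{-s/2},\qquad\mathbf EH_j^2\le Cn^{1-s}/\varepsilon,\tag{6}$$
uniformly in $\beta,x,y$ and $j$. The expectations refer to the seed.

*Step I: Exponential representation.* Apply Cauchy's formula to $\psi$ on the rectangle with vertices $\pm A\pm\mathrm i\rho$, where $A=2(L+B)+1$. On a side with outward unit normal $\omega$, write
$$\frac1{\zeta-u}=\bar\omega\int_0^\infty e^{-t\bar\omega(\zeta-u)}\,dt .$$
For real $|u|\le L+B$, this gives
$$\psi(u)=\int_{\mathbb R}a_1(t)e^{-\mathrm itu}\,dt+\int_{\mathbb R}a_2(t)e^{-tu}\,dt,\qquad|a_1(t)|\le Ce^{-\rho|t|},\quad|a_2(t)|\le Ce^{-A|t|}.$$
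A fair coin in the seed decides which of the two integrals, multiplied by $x_j$, is estimated. We let $H_j$ be twice the real part of the estimate.

*Step II: The second integral.* Send independent dithered bits of $y/L,x_1,\dots,x_d$. Apply (2) to each factor of
$$e^{-ty}\cdot x_je^{t\beta_jx_j}\cdot\prod_{l\ne j}e^{t\beta_lx_l}.$$
The product of the estimates is unbiased and has modulus at most $2e^{2(L+B)|t|}$. Its integral against $a_2$ is therefore unbiased and bounded by a constant.

*Step III: The first integral.* Let $\mathcal X=n^{-1}\mathbb Z\cap[-1,1]$ and $\Theta=(nd)^{-1}\mathbb Z\cap[-nB,nB]$.

If $s<1$, choose an analytic family with $f_s=E_\alpha$ whose boundary norms are less than $(1+1/d)^{1/2}$. Without feedback we use one family on $\Theta\times\mathcal X$. With feedback we use one family on $\{\theta\}\times\mathcal X$ for each $\theta\in\Theta$. Draw a boundary point $z$ of the strip from the harmonic measure at $s$. If $s=1$, set $z=1$ and $f_1=E_\alpha$.

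For $\operatorname{Re}z=1$, there are schemes for $f_z$ with second moments at most $1+1/d$. To make their choice measurable in $z$, one may replace $f_z$ by the nearest point of a finite net of its range on this line. The additional bias is at most $1/n$ for a fine enough net, and we suppress it.

Independently draw $t$ with density $\varpi(t)=\frac\delta2e^{-\delta|t|}$. The estimate is $0$ if $|t|>n$ or $\operatorname{Re}z=0$. Otherwise, let $\theta_l\in\Theta$ be $t\beta_l$ rounded toward zero, and let $\bar x_l\in\mathcal X$ be the point nearest to $x_l$. Send the dithered bit of $y/L$. Independently for each $l$, draw $J_l\sim\mathrm{Bernoulli}(\varepsilon)$ and proceed as follows.

- If $J_l=1$, send the dithered bit of $x_l$.
- If $J_l=0$, apply an independent copy of the scheme for $f_z$ to $\bar x_l$. Let $F_l$ be its output at frequency $\theta_l$.

Without feedback, none of these quantizers depends on $\beta$. Define
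$$F_l'=1+\frac{1-J_l}{1-\varepsilon}(F_l-1).$$
Given $t$ and $z$, its mean is $f_z(\theta_l,\bar x_l)$, and
$$\mathbf E|F_l'|^2=\mathbf E|F_l|^2+\frac\varepsilon{1-\varepsilon}\mathbf E|F_l-1|^2 .$$
We always have $\mathbf E|F_l-1|^2\le6$. If $s=1$, we also have
$$\mathbf E|F_l-1|^2\le\frac1d+2\operatorname{Re}\{1-E_\alpha(\theta_l,\bar x_l)\}\le\frac1d+2(1+\alpha)|\theta_l|.$$
Since $\sum_l|\theta_l|\le B|t|$, the choice of $\varepsilon$ gives, in both cases,
$$\prod_{l\ne j}\mathbf E|F_l'|^2\le Ce^{\delta|t|}.\tag{7}$$

The estimate is
$$\frac{a_1(t)}{\varpi(t)}\cdot\mathsf U[v\mapsto e^{-\mathrm itLv}]\cdot\frac{J_j}\varepsilon\,\mathsf U[v\mapsto ve^{\mathrm it\beta_jv}]\cdot n^{(z-s)/2}\prod_{l\ne j}e^{\alpha|\theta_l|}F_l',$$
where the two factors $\mathsf U$ use the bits of $y/L$ and $x_j$. By (7), its second moment is at most
$$\frac{Cn^{1-s}}\varepsilon\int(1+|t|)^4e^{(-2\rho+2\alpha B+2\delta)|t|}\,dt\le\frac{C'n^{1-s}}\varepsilon .$$

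To bound the bias, fix $|t|\le n$ and consider the bounded holomorphic function
$$\Phi(z)=n^{(z-s)/2}\prod_{l\ne j}e^{\alpha|\theta_l|}f_z(\theta_l,\bar x_l).$$
Its mean over $z$ is $\Phi(s)=\prod_{l\ne j}e^{\mathrm i\theta_l\bar x_l}$. This is within $(1+B|t|)/n$ of $\prod_{l\ne j}e^{\mathrm it\beta_lx_l}$. On the discarded line $\operatorname{Re}z=0$, we have $|\Phi|\le Cn^{-s/2}e^{\alpha B|t|}$. For $s=1$, only the value $\Phi(1)$ is used and no line is discarded.

Integrating these errors against $|a_1|$ gives $O(n^{-s/2})$. The range $|t|>n$ contributes $O(e^{-\rho n})$. This proves (6).

*Step IV: Stochastic gradient descent.* Let $\beta^{(1)}=0$. Let $\beta^{(i+1)}$ be the Euclidean projection of $\beta^{(i)}+\eta_iH^{(i)}$ onto $\mathbb B_1(B)$. Here $\eta_i=2/(\mu(i+1))$, and $H^{(i)}$ is computed from sample $i$ at $\beta^{(i)}$ with fresh randomness. Put $e_i=\mathbf E\|\beta^{(i)}-\beta_*\|_2^2$.

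By (6), the squared Euclidean norm of the bias is at most $b_n=Cdn^{-s}$, and $\mathbf E\|H^{(i)}\|_2^2\le v_n=Cdn^{1-s}/\varepsilon$. Convexity and (1) give $\langle\nabla R(\beta),\beta-\beta_*\rangle\ge\mu\|\beta-\beta_*\|_2^2$. Hence
$$e_{i+1}\le(1-\eta_i\mu)e_i+\eta_ib_n/\mu+\eta_i^2v_n .$$
Multiplying by $i(i+1)$ and summing yields
$$e_{n+1}\le\frac{b_n}{\mu^2}+\frac{4v_n}{\mu^2(n+1)}\le\frac{Cd}{\varepsilon n^s}.$$
The theorem follows from the choice of $\varepsilon$. ∎

## C Proof of Theorem 2

We use two lemmas, proved in Appendix D. The first bounds the effect that a perturbation can have on the score.

**Lemma 2.** *Let $0<B'<B$, and let $A$ satisfy $\psi(A-B)>\psi(B-A)$. Put*
$$L=A+2B,\qquad\mu=\frac{\psi(A-B)-\psi(B-A)}{8(A+B)}.$$
*There is a constant $C$ such that for all $m,n\ge1$, $T>0$, finite $\mathcal X$, admissible $\Theta$, and $\nu\in\mathbb C^{\Theta^m\times\mathcal X^m}$,*
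$$\mathcal N_T(\nu):=\sum_{\theta:\,\|\theta\|_1\le B'T}\int_{-A}^A\Big|\sum_x\nu(\theta,x)\,\psi\Big(y+\frac{\theta^\top x}T\Big)\Big|\,dy\le C\sqrt{M(n,m+1)}\,\big(\|\nu\|_1+\sqrt n\,\|\nu\|_D\big).$$

The condition on $A$ holds for all large $A$, since $\ell$ is not affine. The second lemma turns such bounds into holomorphy.

**Lemma 3.** *Let $\eta\in(0,1)$, $C_0\ge1$, $u_1>0$, $\rho>0$ and $A\ge u_1+16C_0/\eta$. Suppose that for every large $T$ there is a complex measure $\Lambda_T$ on $[-B,B]$ such that*

*(a) $\|\Lambda_T\|\le e^{C_0T}$;*

*(b) $|\widehat\Lambda_T(t)|\ge\exp(\rho T-C_0|t-T|^2/T)$ for all complex $t$ with $|t-T|\le2\eta T$;*

*(c) $\int_{-A}^A|\psi*\Lambda_T|\le1$.*

*Then $\ell$ extends holomorphically from $(-u_1,u_1)$ to the rectangle $|\operatorname{Re}\zeta|<u_1$, $|\operatorname{Im}\zeta|<\rho/(1+\eta)$.*

*Step I: A dual certificate.* Choose $0<\alpha<\alpha(s)$, $0<B''<B'<B$ and $\rho_1$ such that $r<\rho_1<\alpha B''$. By the definition of $r$, there is $u_1$ such that $\ell$ does not extend holomorphically to the rectangle $|\operatorname{Re}\zeta|<u_1$, $|\operatorname{Im}\zeta|<\rho_1$.

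By (3), there are $\Theta$ and $\mathcal X$ with $\|E_\alpha\|_{[s]}>1$. Lemma 1 and duality provide $\nu$ with $|\langle\nu,E_\alpha\rangle|>1$ and the following property.

- If $s=1$, then $\|\nu\|_D\le1$.
- If $s<1$, then $\nu=\nu_s$ for an analytic family with $\|\nu_{\mathrm iy}\|_1\le1$ and $\|\nu_{1+\mathrm iy}\|_D\le1$ for all $y$.

Let $H\ge e$ be an upper bound on $\|\nu\|_1$ and, if $s<1$, on all $\|\nu_z\|_1$. Put
$$c_\theta(\zeta)=\sum_x\nu(\theta,x)e^{\mathrm i\zeta\theta x}.$$
The weights $|c_\theta(1)|e^{-\alpha|\theta|}$ sum to more than $1$. Normalize them to a probability vector $\lambda$, so that
$$|c_\theta(1)|\ge\lambda(\theta)e^{\alpha|\theta|}.\tag{8}$$
The indicator of the row $\theta=0$ has $[s]$-norm at most $1$, so that row carries weight at most $1$. Hence $\bar\theta:=\sum_\theta\lambda(\theta)|\theta|$ is positive.

*Step II: Tensor powers.* For large real $T$, let
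$$m=\Big\lfloor\frac{(B'+B'')T}{2\bar\theta}\Big\rfloor,\qquad\Omega_T=\{\theta\in(\operatorname{supp}\lambda)^m:\ B''T\le\|\theta\|_1\le B'T\}.$$
For $\theta\in\Omega_T$, let $\Lambda^\theta=\sum_x\nu^{\otimes m}(\theta,x)\,\delta_{-\theta^\top x/T}$. This measure is supported in $[-B,B]$, and
$$\widehat{\Lambda^\theta}(t)=\prod_{l=1}^mc_{\theta_l}(t/T).$$
By the law of large numbers, $\lambda^{\otimes m}(\Omega_T)\ge\frac12$ for large $T$. Thus (8) gives
$$\sum_{\theta\in\Omega_T}|\widehat{\Lambda^\theta}(T)|\ge\tfrac12e^{\alpha B''T}.\tag{9}$$

Choose $\varepsilon\in(0,1)$ with $\rho:=\alpha B''-2\varepsilon\ge(1+\varepsilon)\rho_1$. By continuity, there is $\eta\in(0,\varepsilon]$ such that $|c_\theta(\zeta)/c_\theta(1)|\ge e^{-\varepsilon\bar\theta/B}$ for all $\theta\in\operatorname{supp}\lambda$ and $|\zeta-1|\le2\eta$. Since $m\le BT/\bar\theta$, each of the measures
$$e^{(\alpha B''-\varepsilon)T}\,\Lambda^\theta\big/\widehat{\Lambda^\theta}(T),\qquad\theta\in\Omega_T,\tag{10}$$
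satisfies (a) and (b) of Lemma 3, with a constant $C_0$ independent of $T$ and $\theta$.

Now fix $A$ large enough for both lemmas, and take $L,\mu$ from Lemma 2. Put $c=\varepsilon\bar\theta/(2B)$, so that $cm\le\varepsilon T/2$.

*Step III: Consequences of a small minimax error.* We show that if (I) fails, then
$$\mathcal N_T(\nu^{\otimes m})\le e^{cm}\qquad\text{for all large }T.\tag{11}$$

Let $s=1$, and take $2\log H$ as the constant $C$ in (I). If (I) fails, then for every large $m$ there is $n\ge H^{2m}$ with $M(n,m+1)<e^{c(m+1)}/n$. Lemmas 1 and 2 give $\mathcal N_T(\nu^{\otimes m})=O(e^{cm/2})$, which implies (11).

Let $s<1$, and take $2\log H/(1-s)$ as the constant $C$ in (I). If (I) fails, then for every large $m$,
$$M(n,m+1)<e^{c(m+1)}n^{-s}\qquad\text{for all }n\le H^{2(m+1)/(1-s)}.$$
For $k\in\mathbb R$, define
$$\nu^{(k)}=\frac1{2\pi}\int_{\mathbb R}e^{(z-s)^2-k(z-s)}\,\nu_z^{\otimes m}\,dy,\qquad z=x+\mathrm iy .$$
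By Cauchy's theorem, this does not depend on $x\in[0,1]$. Taking $x=0$ and $x=1$, and using Lemma 1, we obtain
$$\|\nu^{(k)}\|_1\le\min\{e^{ks},\ H^me^{-k(1-s)}\},\qquad\|\nu^{(k)}\|_D\le e^{-k(1-s)}.$$
Taking $x=s$, Fourier inversion gives $\nu^{\otimes m}=\int\nu^{(k)}\,dk$.

Let $k_1=m\log H/(1-s)$. The seminorm $\mathcal N_T$ is bounded by a constant times $\|\cdot\|_1$. Hence the values $k\notin[0,k_1]$ contribute $O(1)$ to $\int\mathcal N_T(\nu^{(k)})\,dk$. For $k\in[0,k_1]$, Lemma 2 with $n=\lceil e^{2k}\rceil$ gives $\mathcal N_T(\nu^{(k)})=O(e^{cm/2})$. Therefore $\mathcal N_T(\nu^{\otimes m})=O(me^{cm/2})$, which again implies (11).

*Step IV: Contradiction.* By (9) and (11), for every large $T$ some $\theta\in\Omega_T$ satisfies
$$\int_{-A}^A|\psi*\Lambda^\theta|\le2e^{cm-\alpha B''T}\,|\widehat{\Lambda^\theta}(T)|.$$
The corresponding measure (10) satisfies (c), because $2e^{cm-\varepsilon T}\le1$ for large $T$. Since $\rho/(1+\eta)\ge\rho_1$, Lemma 3 contradicts the choice of $u_1$. This proves (I).

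*Step V: Losses that are not real-analytic.* Choose $u_1$ so that $\ell$ is not real-analytic on $(-u_1,u_1)$. Use the certificate (5) with $\Theta=\{\pi\}$, $\alpha_0=g_K/(2\pi)$ and a fixed large $N$. It is admissible in both settings. Given $s$, take
$$\alpha=\alpha_0s/2,\qquad B''=B/4,\qquad B'=B/2,\qquad\varepsilon=\alpha B''/2.$$
Now $\|\Lambda^\theta\|\le|\widehat{\Lambda^\theta}(T)|$, and
$$\frac{\widehat{\Lambda^\theta}(t)}{\widehat{\Lambda^\theta}(T)}=\chi\Big(\frac tT-1\Big)^m,\qquad\chi(\tau)=\frac1N\sum_{x\in\mathcal X}\cos(\pi\tau x).$$
Since $\chi(0)=1$ and $\chi'(0)=0$, we have $|\chi(\tau)|\ge e^{-C|\tau|^2}$ on a fixed complex disc around $0$. Thus (10) satisfies (a) and (b) with $\rho=\varepsilon$ and with $\eta,C_0$ independent of $s$. Consequently, $A$, $L$ and $\mu$ can be chosen independently of $s$.

If (I) failed for these values, Steps III and IV would give (c). Lemma 3 would then make $\ell$ real-analytic on $(-u_1,u_1)$. This proves (II). ∎

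## D Additional technical lemmas

### Proof of Lemma 2

Fix a protocol and an estimator with worst-case MSE $\mathsf M$ on $\mathcal P_{m+1}(L,\mu)$. Put $a=A+B$.

*Step I: A one-parameter family.* Let $w\in\mathbb R^m$ with $\|w\|_1\le B'$. Let $p$ be a probability vector on $\mathcal X^m$, and let $\nu\in\mathbb C^{\mathcal X^m}$ satisfy $|\nu|\le p$. Define
$$G(y)=\sum_x\nu(x)\psi(y-w^\top x),\qquad\gamma=\frac1{8a}\int_{-A}^A|G|.$$
Let $\phi=\overline G/|G|$ where $|y|\le A$ and $G\ne0$, and let $\phi=0$ elsewhere.

The predictor is $\widetilde X=(X,\xi)\in[-1,1]^{m+1}$. Under $P_0$, the vector $X$ is drawn from a mixture of three components:

1. with probability $\frac12$, $X$ is uniform on $\{\pm1\}^m$;
2. with probability $\frac14$, $-X$ has law $p$;
3. with probability $\frac14$, $X$ has law $p$.

Independently, $\xi$ is a fair sign and $e$ is uniform on $[-a,a]$. The response is $Y=w^\top X+e$, so $|Y|\le L$.

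For $|\sigma|\le\frac12$, define $P_\sigma$ by changing the density of $(\xi,X,Y)$ in the third component to
$$\frac1{4a}\,\mathbf 1\{|y-w^\top x|\le a\}\,\big[p(x)+\sigma\xi\operatorname{Re}\{\phi(y)\nu(x)\}\big].$$
The perturbation is odd in $\xi$, so this is a probability density, and $dP_\sigma/dP_0\le\frac32$. For $|y|\le A$, the indicator equals $1$ for every $x$. We continue to write $e=Y-w^\top X$.

Let $\beta_0=(w,0)$ and $\bar\ell(v)=\frac1{2a}\int_{-a}^a\ell(u+v)\,du$. For almost every $|v|\le2B$,
$$4\mu\le\bar\ell''(v)=\frac{\psi(v+a)-\psi(v-a)}{2a}\le C.$$
In the first component, $\mathbf E[\widetilde X\widetilde X^\top]=I$. The risk $R_\sigma$ is therefore $2\mu$-strongly convex on $\mathbb B_1(B)$, and $P_\sigma\in\mathcal P_{m+1}(L,\mu)$.

*Step II: Separation of the targets.* We may assume $\gamma>0$. Since $\mathbf E_0X=0$ and the perturbation is odd in $\xi$,
$$\mathbf E_\sigma[\psi(e)\widetilde X]=(0,\dots,0,\sigma\gamma).$$
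Convexity gives $R_\sigma(\beta)\ge R_\sigma(\beta_0)-\sigma\gamma\beta_{m+1}$ for every $\beta$. On the other hand, for $|t|\le B-B'$,
$$R_\sigma(w,t)-R_\sigma(\beta_0)+\sigma\gamma t=\mathbf E_\sigma[\ell(e-t\xi)-\ell(e)+t\xi\psi(e)]\le C_1t^2 .$$
Here we used that the integrand is nonnegative, that $dP_\sigma/dP_0\le\frac32$, and that $\bar\ell''$ is bounded.

Since $\gamma\le\sup_{[-a,a]}|\psi|$, we may enlarge $C_1$ so that $t=\sigma\gamma/(2C_1)$ is always allowed. The minimal risk is then at most $R_\sigma(\beta_0)-\sigma^2\gamma^2/(4C_1)$. Consequently, the last coordinate of the target under $P_\sigma$ has the sign of $\sigma$ and modulus at least $|\sigma|\gamma/(4C_1)$.

*Step III: Information in the symbols.* Reveal $\xi$, $Y$ and the component label of every sample in addition to the symbols. Given the seed, the past and $Y=y$, the symbols of $X$ define a sequential partition $\mathcal C(y)$ of $\mathcal X^m$. Write $D_{\mathcal C}=\sum_{S\in\mathcal C}|\nu(S)|^2/p(S)$. The conditional $\chi^2$-divergence between the observations under $P_\sigma$ and $P_0$ is at most
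$$\frac{\sigma^2}{8a}\int_{-A}^AD_{\mathcal C(y)}\,dy .$$

With feedback, let $\overline D$ be the maximum of $D_{\mathcal C}$ over sequential partitions. Without feedback, the partition $\mathcal C_i$ used for sample $i$ depends only on the seed, and we let $\overline D=n^{-1}\sum_i\mathbf ED_{\mathcal C_i}$. In both cases, the chain rule bounds the Kullback–Leibler divergence of the full record by $n\sigma^2\overline D/4$.

Take $\sigma=1/(2\max\{1,(n\overline D)^{1/2}\})$. By Pinsker's inequality, the records under $P_\sigma$ and $P_{-\sigma}$ have total variation distance at most $\frac12$. Le Cam's two-point bound and Step II give $\mathsf M\ge\frac12(\sigma\gamma/(4C_1))^2$. Hence
$$\int_{-A}^A|G|\le C\sqrt{\mathsf M}\,\big(1+(n\overline D)^{1/2}\big).\tag{12}$$

*Step IV: Summation over frequencies.* Now let $\nu\in\mathbb C^{\Theta^m\times\mathcal X^m}$. By homogeneity, assume $\|\nu\|_1+\sqrt n\|\nu\|_D<1$. Choose $p'$ with $\max_{\mathcal C}D_{\mathcal C}(\nu,p')\le1/n$, and put $p=(p'+|\nu|)/(1+\|\nu\|_1)$. Then
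$$|\nu/2|\le p,\qquad\max_{\mathcal C}D_{\mathcal C}(\nu/2,p)\le1/n .$$

Let $p_\theta=p(\theta,\mathcal X^m)$. Rows with $p_\theta=0$ contribute nothing to $\mathcal N_T(\nu)$. For every other $\theta$ with $\|\theta\|_1\le B'T$, apply (12) to
$$w=-\theta/T,\qquad p(\theta,\cdot)/p_\theta,\qquad\nu(\theta,\cdot)/(2p_\theta),$$
and denote the resulting $\overline D$ by $\overline D_\theta$.

We have $\sum_\theta p_\theta\overline D_\theta\le1/n$. With feedback, this holds because there is only one $\theta$. Without feedback, it holds because the law of each $\mathcal C_i$ does not depend on $\theta$. Multiplying (12) by $2p_\theta$, summing over $\theta$, and using the Cauchy–Schwarz inequality gives $\mathcal N_T(\nu)\le C\sqrt{\mathsf M}$. The constant does not depend on the protocol or the estimator, so we may take the infimum over both. ∎

### Proof of Lemma 3

Conditions (a) and (b) imply $\rho\le C_0$. Let $\psi_0=\psi\mathbf 1_{[-A-B,A+B]}$ and $G_T=\psi_0*\Lambda_T$. For large $T$,
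$$\int_{-A}^A|G_T|\le1,\qquad\int_{\mathbb R}|G_T|\le Ce^{C_0T}.\tag{13}$$
Put $\kappa=8C_0/\eta^2$. For all $T>0$, define
$$W_T(t)=\sqrt{\frac\kappa{\pi T}}\,e^{-\kappa(t-T)^2/T},\qquad I_T(\zeta)=\frac1{2\pi}\int_{\mathbb R}\widehat\psi_0(t)W_T(t)e^{\mathrm it\zeta}\,dt .$$
Each $I_T$ is entire. Fix $0<v_1<\rho/(1+\eta)$, and let $\zeta=u+\mathrm iv$ with $|u|\le u_1$ and $|v|\le v_1$. We show that $I_T(\zeta)$ decays exponentially in $T$, uniformly in such $\zeta$. Write $t=T(1+\tau)$.

*Frequencies far from $T$.* For real $|\tau|>\eta$,
$$|e^{\mathrm it\zeta}|\le e^{C_0T(1+|\tau|)}\le e^{\kappa T\tau^2/4}.$$
Since $\widehat\psi_0$ is bounded, this range contributes $O(e^{-6C_0T})$.

*Frequencies near $T$.* For $|\tau|\le\eta$, we have $\widehat\psi_0=\widehat G_T/\widehat\Lambda_T$. This range therefore contributes $\int G_T(y)k_T(\zeta-y)\,dy$, where
$$k_T(\zeta-y)=\frac1{2\pi}\int_{(1-\eta)T}^{(1+\eta)T}\frac{W_T(t)\,e^{\mathrm it(\zeta-y)}}{\widehat\Lambda_T(t)}\,dt .$$
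By (b) and $\kappa\ge2C_0$, every real $y$ satisfies
$$|k_T(\zeta-y)|\le e^{-(\rho-(1+\eta)v_1)T}.$$
By (13), the contribution of $|y|\le A$ is thus exponentially small.

For $|y|>A$, replace the segment of integration by the other three sides of the rectangle reaching $\operatorname{Im}\tau=\frac\eta2\operatorname{sign}(u-y)$. By (b), the integrand is holomorphic on this rectangle, and there
$$\Big|\frac{e^{\mathrm it(\zeta-y)}}{\widehat\Lambda_T(t)}\Big|\le\exp\big(2C_0T-T|\operatorname{Im}\tau|(A-u_1)\big).$$
On the vertical sides, $|e^{-\kappa T\tau^2}|\le e^{-6C_0T}$. On the horizontal side, $|e^{-\kappa T\tau^2}|\le e^{2C_0T}$ and $|\operatorname{Im}\tau|(A-u_1)\ge8C_0$. Hence
$$|k_T(\zeta-y)|\le C\sqrt T\,e^{-4C_0T}.$$
By (13), the contribution of $|y|>A$ is exponentially small as well.

*Reconstruction.* For $T$ in a bounded interval $(0,T_0]$, the values $I_T(\zeta)$ are uniformly bounded, since $W_T$ is a Gaussian density with bounded mean and variance. It follows that
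$$\Psi(\zeta)=\int_0^\infty\Big\{I_T(\zeta)+\overline{I_T(\bar\zeta)}\Big\}\,dT$$
is holomorphic on the rectangle in the lemma.

The standard integral $\int_0^\infty T^{-1/2}e^{-\kappa T-\kappa t^2/T}\,dT=\sqrt{\pi/\kappa}\,e^{-2\kappa|t|}$ gives
$$\int_0^\infty\{W_T(t)+W_T(-t)\}\,dT=1+e^{-4\kappa|t|}.$$
Recall that $\psi_0$ is real and square integrable. By Plancherel's theorem and dominated convergence, the integral defining $\Psi$ converges in $L^2(\mathbb R)$ to $\psi_0+\psi_1$, where
$$\widehat\psi_1(t)=\widehat\psi_0(t)e^{-4\kappa|t|}.$$
The function $\psi_1$ is holomorphic for $|\operatorname{Im}\zeta|<4\kappa$, and $4\kappa>\rho$. Thus $\psi$ agrees almost everywhere on $(-u_1,u_1)$ with the holomorphic function $\Psi-\psi_1$. A suitable primitive of this function is the required extension of $\ell$. ∎
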